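# Individual fairness certificates generalize at the scale of the audit budget

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how well the distributionally robust risk used to train and audit individually fair models generalizes. The bound of Yurochkin, Bower and Sun for this problem contains a term of order $1/\sqrt{n\epsilon}$, where $\epsilon$ is the auditor's budget, and a recent bound for an exactly known metric does not depend on $\epsilon$. We show that the statistical price of robustness in fact shrinks with the budget. For Lipschitz losses, the robust and ordinary uniform convergence errors differ by a term of order $\sqrt{\epsilon/n}$, times a local complexity factor. The general bound measures complexity in a worst-case empirical $L^2$ norm, allows unbounded features and losses, and has a sharp term for error in the fair metric. We also prove matching lower bounds, including the minimax rate for auditing any given model whose loss attains its maximum.

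## 1 Introduction

Lenders and employers that rely on machine learning are increasingly asked to show that their models treat comparable people alike. This requirement is known as individual fairness (Dwork et al., 2012). Evidence for it comes from a finite sample, so it is only useful if it carries over to the population.

Yurochkin et al. (2020) formalize the requirement through an auditor who moves the data, within a budget $\epsilon$ measured in a fair metric, so as to increase the loss. Their method, SenSR, minimizes the resulting robust risk. The *gap* between the robust and ordinary risks serves as a certificate of fairness. Their main result bounds the uniform convergence error $\delta_n$ of the robust risk: with probability at least $1-t$,

$$
\delta_n\le \frac{48\,\mathfrak C(\mathcal L)}{\sqrt n}+\frac{48LD^2}{\sqrt{n\epsilon}}+\frac{L\eta}{\sqrt\epsilon}+M\sqrt{\frac{\log(2/t)}{2n}}. \tag{1}
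$$

Here the feature space has diameter $D$, and the losses are $L$-Lipschitz with values in $[0,M]$. The learned transport cost is within $\eta=\delta_cD^2$ of the exact one. The quantity $\mathfrak C(\mathcal L)=\int_0^\infty\sqrt{\log N_\infty(\mathcal L,r)}\,dr$ is the entropy integral of the loss class in the uniform norm.

The gap of an $L$-Lipschitz loss never exceeds $L\sqrt\epsilon$. A certificate based on (1) is therefore uninformative until $n\gtrsim D^4/\epsilon^2$. Even a bound of order $1/\sqrt n$ that is free of $\epsilon$ requires a sample size growing like $1/\epsilon$. This matters because $\epsilon$ is meant to be small.

In this paper, we prove a bound on the scale of the gap itself. Let $\Delta_n$ be the uniform convergence error of the ordinary risk. For an exact metric and Lipschitz losses, a special case of our result is

$$
|\delta_n-\Delta_n|\le \frac C{\sqrt n}\left(\int_0^{L\sqrt\epsilon}\sqrt{\log N_\infty(\mathcal L,r)}\,dr+L\sqrt{\epsilon\log(2/t)}\right).
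$$

Neither $D$ nor $M$ appears, and the right side vanishes with $\epsilon$. Throughout, $C$ denotes a universal constant whose value may change from line to line.

Section 2 sets up the problem and introduces the norm in which we measure complexity. Section 3 states the upper bounds, and Section 4 shows in what sense they are optimal. The main proofs are in Appendix A.

## 2 Fairness gaps as transport problems

### 2.1 The auditor's problem

Let $\mathcal Z$ be a Polish space. A *cost* is a lower semicontinuous function $c:\mathcal Z^2\to[0,\infty]$ that vanishes on the diagonal. SenSR takes $\mathcal Z=\mathcal X\times\mathcal Y$ and

$$
c((x,y),(x',y'))=d_x(x,x')^2+\infty\cdot\mathbf 1\{y\ne y'\},
$$

where $d_x$ is the fair metric. Our results hold for every cost.

A *plan* from $Q$ is a probability measure $\pi$ on $\mathcal Z^2$ with first marginal $Q$. Fix $\epsilon>0$, and let $\Pi(Q)$ be the set of plans from $Q$ with $\int c\,d\pi\le\epsilon$. The second marginals of these plans form the fair Wasserstein ball around $Q$.

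Let $P_n$ be the empirical distribution of $n$ independent draws from $P_*$. Let $\mathcal L=\{\ell_\theta:\theta\in\Theta\}$ be a class of nonnegative, Borel, $P_*$-integrable losses. We take $\Theta$ countable, which is no restriction when $\mathcal L$ is separable in the uniform norm. The robust risk and the gap are

$$
R(Q,\theta)=\sup_{\pi\in\Pi(Q)}\int\ell_\theta(z')\,d\pi(z,z'),\qquad \Gamma(Q,\theta)=R(Q,\theta)-\mathbb E_Q\ell_\theta .
$$

The auditor can cancel any move that lowers the loss, so

$$
\Gamma(Q,\theta)=\sup_{\pi\in\Pi(Q)}\int h_\theta\,d\pi,\qquad h_\theta(z,z')=\big(\ell_\theta(z')-\ell_\theta(z)\big)_+ .
$$

As in Yurochkin et al. (2020), $c$ is a learned cost and $c_*$ is the exact one. We write $\Pi_*,R_*,\Gamma_*$ for the objects defined from $c_*$. The errors of interest are

$$
\begin{aligned}
\delta_n&=\sup_\theta|R(P_n,\theta)-R_*(P_*,\theta)|,\\
\Delta_n&=\sup_\theta|\mathbb E_{P_n}\ell_\theta-\mathbb E_{P_*}\ell_\theta|,\\
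G_n&=\sup_\theta|\Gamma_*(P_n,\theta)-\Gamma_*(P_*,\theta)|.
\end{aligned}
$$

### 2.2 The audit norm

For a function $h$ on $\mathcal Z^2$, define the seminorm

$$
\|h\|_Q=\sup_{\pi\in\Pi_*(Q)}\Big(\int h^2\,d\pi\Big)^{1/2}.
$$

We call it the *audit norm*. Two models are close in this norm if their losses respond similarly, in mean square, to every perturbation of $Q$ that the auditor can afford. We always have $\|h_\theta-h_{\theta'}\|_Q\le2\|\ell_\theta-\ell_{\theta'}\|_\infty$. If $\ell_\theta-\ell_{\theta'}$ is $B$-Lipschitz in the exact fair metric, we also have $\|h_\theta-h_{\theta'}\|_Q\le B\sqrt\epsilon$.

For a pseudometric space $(T,d)$, Talagrand's functional is

$$
\gamma_2(T,d)=\inf\,\sup_{\theta\in T}\sum_{k\ge0}2^{k/2}\operatorname{diam}A_k(\theta).
$$

The infimum is over nested partitions $\mathcal A_k$ of $T$ with $|\mathcal A_0|=1$ and $|\mathcal A_k|\le2^{2^k}$, and $A_k(\theta)$ is the cell containing $\theta$. This functional is at most a constant times Dudley's integral (Talagrand, 2014, Chapter 2):

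$$
\gamma_2(T,d)\le C\int_0^{\operatorname{diam}T}\sqrt{\log N(T,d,r)}\,dr. \tag{2}
$$

We measure the complexity and the size of the loss class by

$$
\gamma(Q)=\gamma_2\big(\{h_\theta:\theta\in\Theta\},\|\cdot\|_Q\big),\qquad \sigma(Q)=\sup_\theta\|h_\theta\|_Q .
$$

**Related work.** The proof of (1) follows Lee & Raginsky (2018). Mukherjee et al. (2020) and Ehyaei et al. (2024) carry this analysis over to specific ways of learning the fair metric. Azizian et al. (2023) and Le & Malick (2024) compare empirical and population robust risks at slightly different radii, on compact spaces and under uniform-norm entropy conditions. They use convexity of the dual problem to control the empirical multiplier, and Lemma A.2 below is in the same spirit.

The strongest directly comparable bound that we know is due to Birrell & Shen (2026). For bounded Lipschitz losses and a known cost that is bounded where finite, their bound does not depend on the radius. It involves the full uniform-norm entropy integral, and it does not shrink with the radius.

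Splitting the robust risk into the ordinary risk and a regularizer is the idea behind variation regularization (An & Gao, 2021; Gao, 2023; Gao et al., 2024). Those works approximate the gap by a gradient or Lipschitz penalty, under regularity conditions on the loss or the distribution. We analyze the gap directly, so no approximation error arises. Chu (2026) bounds the *size* of the gap by a concave growth function, and a function of this kind determines the *estimation error* in Proposition 4.1. Xue et al. (2020) develop asymptotic inference for the gap on finite sample spaces.

Our probabilistic tools are classical: symmetrization, generic chaining, and repeated halving of a sample as in discrepancy theory.

## 3 The fairness gap generalizes at its own scale

We make two assumptions.

- **(B1)** The loss class has finite size: $\sigma(P_*)<\infty$.
- **(B2)** There is a constant $\kappa\ge1$ such that every plan with $\min\{\int c\,d\pi,\int c_*\,d\pi\}\le\epsilon$ satisfies $\max\{\int c\,d\pi,\int c_*\,d\pi\}\le\kappa\epsilon$.

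The learned cost $c$ may depend on the sample. Both assumptions follow from those behind (1): losses in $[0,M]$ give $\sigma(P_*)\le M$, and $|c-c_*|\le\eta$ gives $\kappa=1+\eta/\epsilon$.

We write $\|X\|_{L^q}=(\mathbb E|X|^q)^{1/q}$, with outer expectation if needed.

**Proposition 3.1 (uniform convergence).** *Under (B1) and (B2),*

$$
|\delta_n-\Delta_n|\le G_n+\Big(1-\frac1\kappa\Big)\sup_\theta\max\{\Gamma(P_n,\theta),\Gamma_*(P_n,\theta)\}, \tag{3}
$$

*and for every $q\ge1$,*

$$
\|G_n\|_{L^q}\le\frac C{\sqrt n}\Big(\|\gamma(P_{2n})\|_{L^q}+\sqrt q\,\|\sigma(P_{2n})\|_{L^q}+\sigma(P_*)\Big). \tag{4}
$$

To compare this with (1), we bound the audit norm by the uniform norm.

**Corollary 3.2.** *Assume (B2). Suppose there are $a,L\ge0$ such that $h_\theta\le a+L\sqrt c$ for all $\theta$ wherever $c$ is finite, or that the same holds with $c_*$ in place of $c$. Let $s=a+L\sqrt{\kappa\epsilon}$. Then, with probability at least $1-t$,*

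$$
G_n\le r_n:=\frac C{\sqrt n}\left(\int_0^s\sqrt{\log N_\infty(\mathcal L,r)}\,dr+s\sqrt{\log(2/t)}\right)
$$

*and*

$$
|\delta_n-\Delta_n|\le r_n+(1-1/\kappa)\,s. \tag{5}
$$

Under the assumptions behind (1), both $(a,L)=(M,0)$ and $a=0$ are valid choices. We may therefore take $s=\min\{M,L\sqrt{\epsilon+\eta}\}$. The last term in (5) is then at most

$$
\frac{L\eta}{\sqrt{\epsilon+\eta}}\le\min\Big\{\frac{L\eta}{\sqrt\epsilon},\,L\sqrt\eta\Big\}.
$$

Inserting the classical bound $\Delta_n\le C(\mathfrak C(\mathcal L)+M\sqrt{\log(2/t)})/\sqrt n$ recovers (1), up to a universal constant, with its second term removed.

The bound (5) says more than this, because $\Delta_n$ may be controlled by any method, such as a norm-based Rademacher bound. The uniform-norm entropy then matters only at scales below $s$.

The parameter $a$ is also useful. If $d_x$ ignores a sensitive subspace, then a $d_x$-Lipschitz loss must be exactly constant along that subspace. Taking $a>0$ covers models that are only approximately invariant.

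**Example: unbounded features.** Let $c=c_*$ be the SenSR cost, let $\Theta$ lie in the unit ball of $\mathbb R^p$, and let each $\ell_\theta$ be $L$-Lipschitz in $d_x$. Suppose that $|\ell_\theta-\ell_{\theta'}|\le F\,\|\theta-\theta'\|$, where $F\in L^2(P_*)$ is $B$-Lipschitz in $d_x$. Then $D$, $M$ and $\mathfrak C(\mathcal L)$ may all be infinite. However, $\sigma(Q)\le L\sqrt\epsilon$ and

$$
\|h_\theta-h_{\theta'}\|_Q\le\Lambda_Q\|\theta-\theta'\|,\qquad \Lambda_Q=2\|F\|_{L^2(Q)}+B\sqrt\epsilon .
$$

The covering numbers in the audit norm are thus at most $(1+2\Lambda_Q/r)^p$. By (2), (4) and Jensen's inequality,

$$
\mathbb E|\delta_n-\Delta_n|\le\mathbb EG_n\le CL\sqrt{\frac{\epsilon p}{n}\log\Big(e+\frac{\Lambda_{P_*}}{L\sqrt\epsilon}\Big)}. \tag{6}
$$

If instead $\ell_\theta-\ell_{\theta'}$ is $B\|\theta-\theta'\|$-Lipschitz, the same argument gives $\mathbb EG_n\le C(L+B\sqrt p)\sqrt{\epsilon/n}$, with no condition on the tails of the features.

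**Example: a learned sensitive subspace.** Let the two fair metrics be $\|\Sigma(x-x')\|$ and $\|\Sigma_*(x-x')\|$, where $\Sigma,\Sigma_*$ are orthogonal projectors with $\|\Sigma-\Sigma_*\|_2\le\delta$. Let $\mathcal X$ have Euclidean diameter $D$. The two metrics differ by at most $\delta D$, so Minkowski's inequality gives (B2) with $\sqrt\kappa=1+\delta D/\sqrt\epsilon$. For $a=0$, the last term in (5) is

$$
L\sqrt\epsilon\,\big(\sqrt\kappa-1/\sqrt\kappa\big)\le2L\delta D .
$$

The corresponding term in (1) is $L\delta D^2/\sqrt\epsilon$.

Both consequences that Yurochkin et al. (2020) draw from (1) improve accordingly.

**Proposition 3.3 (training and certification).** *On the event of Corollary 3.2, any minimizer $\hat\theta$ of $R(P_n,\cdot)$ satisfies*

$$
R_*(P_*,\hat\theta)\le\inf_\theta R_*(P_*,\theta)+2\Delta_n+2r_n+2(1-1/\kappa)s,
$$

*and every $\theta\in\Theta$ satisfies*

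$$
\kappa^{-1}\Gamma(P_n,\theta)-r_n\le\Gamma_*(P_*,\theta)\le\kappa\,\Gamma(P_n,\theta)+r_n .
$$

The certificate does not involve $\Delta_n$, and the error in the metric acts multiplicatively on the observed gap. In the setting of (6), the sample size needed to estimate all gaps to within a fixed fraction of $L\sqrt\epsilon$ grows only logarithmically in $1/\epsilon$.

## 4 Lower bounds

### 4.1 Auditing a single model

Fix one loss $\ell$ and a cost $c=c_*$, and drop $\theta$ from the notation. Define

$$
\varphi_z(b)=\sup\Big\{\int h(z,\cdot)\,d\nu:\int c(z,\cdot)\,d\nu\le b\Big\},\qquad \omega(b)=\sup_z\varphi_z(b),
$$

where $\nu$ ranges over probability measures. Thus $\omega(b)$ is the largest gap that a point mass can have at budget $b$. For $0<\alpha\le1$, let

$$
\rho(\alpha)=\sup_{\alpha\le w\le1}\sqrt{\alpha w}\;\omega(\epsilon/w).
$$

**Proposition 4.1.** *Suppose that $\omega(\epsilon)<\infty$, and that some point mass $\delta_{z_0}$ has gap zero, as is the case when $z_0$ maximizes $\ell$. Let $0<t<1/8$ and $\alpha=\log(1/t)/n\le1$.*

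1. *For every $P_*$, we have $|\Gamma(P_n)-\Gamma(P_*)|\le C\rho(\alpha)$ with probability at least $1-t$.*
2. *For every estimator $\widehat\Gamma$, there is a $P_*$ under which $|\widehat\Gamma-\Gamma(P_*)|\ge\rho(\alpha)/10$ with probability greater than $t$.*

The empirical certificate is therefore minimax optimal up to a universal constant, for each such loss and cost and at every budget. For a loss that is $L$-Lipschitz in the fair metric, $\omega(b)\le L\sqrt b$, and so $\rho(\alpha)\le L\sqrt{\epsilon\log(1/t)/n}$. Equality holds as soon as $\omega(b)=L\sqrt b$ for one $b\in[\epsilon,\epsilon/\alpha]$.

### 4.2 Auditing a class of models

The next result shows that $\gamma_2$ cannot be replaced by a functional of smaller order, whatever the geometry of the class.

**Proposition 4.2.** *Let $(T,d)$ be a finite metric space of diameter $D_T>0$, and let $\epsilon>0$. There is a task with $\Theta=T$, a finite sample space $\mathcal Z\subset\mathbb R$, cost $c=c_*=|z-z'|^2$, and a family $\mathcal P$ of distributions, with the following properties.*

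1. *The losses take values in $[0,3D_T]$, are $3D_T/\sqrt\epsilon$-Lipschitz, and satisfy $\|\ell_\theta-\ell_{\theta'}\|_\infty\le d(\theta,\theta')$.*
2. *For every $P_*\in\mathcal P$, we have $\Delta_n=0$.*
3. *Every sequence of estimators $\widehat R_n$ satisfies*

$$
\liminf_{n\to\infty}\ \sup_{P_*\in\mathcal P}\sqrt n\;\mathbb E\max_\theta|\widehat R_n(\theta)-R(P_*,\theta)|\ge\gamma_2(T,d)/C .
$$

For this task, Proposition 3.1 gives the matching upper bound $\sqrt n\,\mathbb E\delta_n\le C\gamma_2(T,d)$. If $T$ consists of $2^p$ points at mutual distance $L\sqrt\epsilon/3$, the minimax error is of order $L\sqrt{\epsilon p/n}$.

### 4.3 Error in the fair metric

The last term in (5) is exact, including its constant. Let $\mathcal Z=\{z_0,z_1\}$, with $c=\kappa\epsilon$ and $c_*=\epsilon$ off the diagonal. Let $\ell(z_0)=0$, $\ell(z_1)=s=L\sqrt{\kappa\epsilon}$ and $P_*=\delta_{z_0}$. Then $R_*(P_*)=s$ and $R(P_n)=s/\kappa$. Hence $\Delta_n=0$ and $\delta_n=(1-1/\kappa)s$ for every $n$.

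## 5 Summary

The uniform convergence error of the robust risk equals that of the ordinary risk, up to a sampling term governed by the audit norm and a term for error in the fair metric. For Lipschitz losses and an exact metric, the sampling term shrinks with the budget, so fairness certificates remain informative at small budgets. The rate is minimax for single models, and the complexity term is asymptotically optimal over classes with a prescribed geometry. Unlike (1), our sampling bounds have an unspecified universal constant, and we do not claim that the complexity term is tight for every individual class.

## References

- Y. An and R. Gao. Generalization bounds for (Wasserstein) robust optimization. *NeurIPS*, 2021.
- W. Azizian, F. Iutzeler and J. Malick. Exact generalization guarantees for (regularized) Wasserstein distributionally robust models. arXiv:2305.17076, 2023.
- D. Bertsekas and S. Shreve. *Stochastic Optimal Control: The Discrete-Time Case*. Academic Press, 1978.
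- J. Birrell and X. Shen. Statistical guarantees for distributionally robust optimization with optimal transport and OT-regularized divergences. arXiv:2603.27871, 2026.
- J. Blanchet and K. Murthy. Quantifying distributional model risk via optimal transport. *Mathematics of Operations Research*, 2019.
- H. T. M. Chu. Concave certificates: geometric framework for distributionally robust risk and complexity analysis. arXiv:2601.01311, 2026.
- S. Dirksen. Tail bounds via generic chaining. *Electronic Journal of Probability*, 2015.
- C. Dwork, M. Hardt, T. Pitassi, O. Reingold and R. Zemel. Fairness through awareness. *ITCS*, 2012.
- A.-R. Ehyaei, G. Farnadi and S. Samadi. Wasserstein distributionally robust optimization through the lens of structural causal models and individual fairness. *NeurIPS*, 2024. arXiv:2509.26275.
- R. Gao. Finite-sample guarantees for Wasserstein distributionally robust optimization: breaking the curse of dimensionality. *Operations Research*, 2023.
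- R. Gao, X. Chen and A. Kleywegt. Wasserstein distributionally robust optimization and variation regularization. *Operations Research*, 2024.
- T. Le and J. Malick. Universal generalization guarantees for Wasserstein distributionally robust models. arXiv:2402.11981, 2024.
- J. Lee and M. Raginsky. Minimax statistical learning with Wasserstein distances. *NeurIPS*, 2018.
- M. Mendel and A. Naor. Ultrametric skeletons. *PNAS*, 2013. arXiv:1112.3416.
- D. Mukherjee, M. Yurochkin, M. Banerjee and Y. Sun. Two simple ways to learn individual fairness metrics from data. *ICML*, 2020.
- M. Talagrand. Regularity of Gaussian processes. *Acta Mathematica*, 1987.
- M. Talagrand. *Upper and Lower Bounds for Stochastic Processes*. Springer, 2014.
- A. van der Vaart. *Asymptotic Statistics*. Cambridge University Press, 1998.
- S. Xue, M. Yurochkin and Y. Sun. Auditing ML models for individual bias and unfairness. *AISTATS*, 2020.
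- M. Yurochkin, A. Bower and Y. Sun. Training individually fair ML models with sensitive subspace robustness. *ICLR*, 2020. arXiv:1907.00020.
- L. Zhang, J. Yang and R. Gao. A short and general duality proof for Wasserstein distributionally robust optimization. *Operations Research*, 2025.

## A Proofs

### A.1 Proof of Proposition 3.1

Call a Borel function $h:\mathcal Z^2\to[0,\infty)$ a *gain* if it vanishes on the diagonal, and write $\Gamma_*(Q,h)=\sup_{\pi\in\Pi_*(Q)}\int h\,d\pi$. In this notation, $\|h\|_Q^2=\Gamma_*(Q,h^2)$.

Let $\pi$ be a plan from $Q$ with $\int c_*\,d\pi\le K\epsilon$, where $K\ge1$. Mixing $\pi$, with weight $1/K$, with the plan that moves nothing gives an element of $\Pi_*(Q)$. Hence every gain satisfies

$$
\int h\,d\pi\le K\,\Gamma_*(Q,h). \tag{7}
$$

The same holds for $c$, so (B2) gives

$$
\kappa^{-1}\Gamma(Q,\theta)\le\Gamma_*(Q,\theta)\le\kappa\,\Gamma(Q,\theta). \tag{8}
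$$

Thus $|\Gamma-\Gamma_*|\le(1-1/\kappa)\max\{\Gamma,\Gamma_*\}$. Since the robust risk is the ordinary risk plus the gap, (3) follows from the triangle inequality.

We prove (4) for an arbitrary countable family $\mathcal H$ of gains. By monotone convergence, we may assume that $\mathcal H$ is finite. After rescaling $c_*$, we may also assume that $\epsilon=1$. Write $Qg=\int g\,dQ$, and for $\lambda>0$ let

$$
g_{h,\lambda}(z)=\sup_{z'}\{h(z,z')-\lambda c_*(z,z')\}\ge0 .
$$

This is convex and nonincreasing in $\lambda$.

The first lemma is the usual duality (Blanchet & Murthy, 2019). We need it for functions of both endpoints, so we include a proof along the lines of Zhang et al. (2025).

**Lemma A.1.** *For every gain $h$ and every $Q$, we have $\Gamma_*(Q,h)=\inf_{\lambda>0}\{\lambda+Qg_{h,\lambda}\}$.*

*Proof.* Integrating $h(z,z')\le g_{h,\lambda}(z)+\lambda c_*(z,z')$ shows that the left side is at most the right side.

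For the converse, assume $\Gamma_*(Q,h)<\infty$, and let $U(b)$ be the same supremum at budget $b$. The function $U$ is concave and nondecreasing, and it is finite by (7). Let $\lambda_0\ge0$ be a supergradient of $U$ at $1$, and fix $\lambda>\lambda_0$. Every plan from $Q$ of finite cost $b$ satisfies

$$
\int(h-\lambda c_*)\,d\pi\le U(b)-\lambda_0b\le U(1)-\lambda_0 .
$$

By measurable selection (Bertsekas & Shreve, 1978, Propositions 7.47 and 7.50), $g_{h,\lambda}$ is universally measurable, and for each $\beta>0$ there is a universally measurable map $\zeta$ with

$$
(h-\lambda c_*)(z,\zeta(z))\ge\min\{g_{h,\lambda}(z),1/\beta\}-\beta .
$$

Consider the plan that moves $z$ to $\zeta(z)$ when $c_*(z,\zeta(z))\le k$, and leaves $z$ in place otherwise. Letting $k\to\infty$ and then $\beta\to0$ gives $Qg_{h,\lambda}\le U(1)-\lambda_0$. Now let $\lambda\downarrow\lambda_0$. ∎

Taking expectations at fixed $\lambda$, for $h$ and for $h^2$, gives

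$$
\mathbb E\,\Gamma_*(P_N,h)\le\Gamma_*(P_*,h),\qquad \mathbb E\|h\|_{P_N}^2\le\|h\|_{P_*}^2 . \tag{9}
$$

For small $\lambda$, the functions $g_{h,\lambda}$ can be much larger than the gap, so a single uniform bound over $\lambda$ would lose the scale we want. The next lemma shows that errors in the dual objective are discounted wherever that objective is steep.

**Lemma A.2.** *Let $A,B:(0,\infty)\to[0,\infty)$ be convex and nonincreasing, and let $-m$ be the left derivative of $A$. For $j\ge1$, put*

$$
\lambda_j=\inf\{\lambda>0:m(\lambda)<2^j\},\qquad e_j=\sup_{\lambda>\lambda_j}|A(\lambda)-B(\lambda)| .
$$

*Then*

$$
\Big|\inf_{\lambda>0}\{\lambda+A(\lambda)\}-\inf_{\lambda>0}\{\lambda+B(\lambda)\}\Big|\le6\sum_{j\ge1}2^{-j}e_j .
$$

*Proof.* We may assume that the sum is finite. The function $m$ is finite, nonincreasing, and tends to $0$ at infinity. Hence the $\lambda_j$ are finite and decrease to $0$.

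Extend $A$ and $B$ to $0$ by their limits. If $\lambda_j=0$, then $m$ is bounded, so $A(0)<\infty$. In every case, $A$ and $B$ are finite on $[\lambda_j,\infty)$ and differ there by at most $e_j$.

Put $\Phi(\lambda)=\lambda+A(\lambda)$ and $\Psi(\lambda)=\lambda+B(\lambda)$. On $(0,\lambda_j)$, the slope of $\Phi$ is at most $1-2^j$. In particular,

$$
\inf\Phi=\inf_{\lambda\ge\lambda_1}\Phi(\lambda)\ge\inf\Psi-e_1 .
$$

For the other direction, let $\hat\lambda$ minimize $\Psi$ on $[0,\infty)$, and set $\mu_j=\max\{\lambda_j,\hat\lambda\}$. Then $\mu_j\downarrow\hat\lambda$, and $\Psi$ is nondecreasing on $[\hat\lambda,\infty)$. If $\mu_{j+1}<\mu_j$, then $\mu_j=\lambda_j$, and so

$$
\begin{aligned}
(2^j-1)(\mu_j-\mu_{j+1})&\le\Phi(\mu_{j+1})-\Phi(\mu_j)\\
&\le\Psi(\mu_{j+1})-\Psi(\mu_j)+e_j+e_{j+1}\le e_j+e_{j+1}.
\end{aligned}
$$

Summing over $j$ bounds $\mu_1-\hat\lambda$. Since $B$ is nonincreasing,

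$$
\inf\Phi\le\Psi(\mu_1)+e_1\le\Psi(\hat\lambda)+(\mu_1-\hat\lambda)+e_1\le\inf\Psi+e_1+\sum_{j\ge1}\frac{e_j+e_{j+1}}{2^j-1}.
$$

The total coefficient of each $e_j$ is at most $6\cdot2^{-j}$. ∎

We next show that the dual functions with slope below $K$ have complexity of order only $\sqrt K$. This is small enough for the series in Lemma A.2 to converge.

Let $Q=N^{-1}\sum_{i=1}^N\delta_{z_i}$ with $\sigma(Q)<\infty$, and put $A_h(\lambda)=Qg_{h,\lambda}$. By (7) applied to $h^2$, a plan from $Q$ of cost $b$ has $\int h\,d\pi\le\sigma(Q)\sqrt{\max\{1,b\}}$. It follows that $A_h(\lambda)$ is finite for every $\lambda>0$. Let $-m_h$ be the left derivative of $A_h$, and for $K\ge1$ define

$$
\lambda(h,K)=\inf\{\lambda>0:m_h(\lambda)<K\},\qquad \mathcal G_K=\{g_{h,\lambda}:h\in\mathcal H,\ \lambda>\lambda(h,K)\}.
$$

**Lemma A.3.** *Every $g\in\mathcal G_K$ has $\|g\|_{L^2(Q)}\le\sqrt K\sigma(Q)$. Moreover, there are sets $\mathcal N_0=\{0\}$ and $\mathcal N_k\subset\mathcal G_K$ for $k\ge1$, with $|\mathcal N_k|\le2^{2^k}$, such that*

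$$
\sup_{g\in\mathcal G_K}\sum_{k\ge0}2^{k/2}\operatorname{dist}_{L^2(Q)}(g,\mathcal N_k)\le C\sqrt K\,\big(\gamma(Q)+\sigma(Q)\big).
$$

*Proof.* Fix $h\in\mathcal H$ and $\lambda>\lambda(h,K)$. Since $m_h(\lambda)<K$, there is $\tau\in(0,\lambda)$ with $A_h(\lambda-\tau)-A_h(\lambda)<K\tau$. For $\beta>0$, choose $z_i'$ that attains the supremum defining $g_{h,\lambda}(z_i)$ to within $\beta$. Then

$$
\tau\,c_*(z_i,z_i')\le g_{h,\lambda-\tau}(z_i)-g_{h,\lambda}(z_i)+\beta .
$$

For small $\beta$, the plan $N^{-1}\sum_i\delta_{(z_i,z_i')}$ therefore has cost at most $K$.

For any $h'\in\mathcal H\cup\{0\}$, using $z_i'$ as a candidate in the definition of $g_{h',\lambda}(z_i)$ gives

$$
g_{h,\lambda}(z_i)-g_{h',\lambda}(z_i)\le|h-h'|(z_i,z_i')+\beta .
$$

We apply (7) to the gain $(h-h')^2$ and let $\beta\to0$ to obtain

$$
\|(g_{h,\lambda}-g_{h',\lambda})_+\|_{L^2(Q)}\le\sqrt K\,\|h-h'\|_Q . \tag{10}
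$$

Taking $h'=0$ proves the first claim. It also settles the second claim when $\sigma(Q)=0$.

Otherwise, choose partitions $\mathcal A_k$ of $\mathcal H$ that attain $\gamma(Q)$ to within $\sigma(Q)$. In each cell $E\in\mathcal A_k$, let $h_E$ minimize $\lambda(\cdot,K)$. If $h\in E$ and $\lambda>\lambda(h,K)$, then also $\lambda>\lambda(h_E,K)$. So (10) applies in both directions, and

$$
\|g_{h,\lambda}-g_{h_E,\lambda}\|_{L^2(Q)}\le\sqrt{2K}\operatorname{diam}E .
$$

The functions $g_{h_E,\lambda}$ with $\lambda>\lambda(h_E,K)$ are nonnegative and totally ordered, and their squared norms lie in $[0,K\sigma(Q)^2]$. Whenever $g\ge g'\ge0$,

$$
\|g-g'\|_{L^2(Q)}^2\le\|g\|_{L^2(Q)}^2-\|g'\|_{L^2(Q)}^2 .
$$

Split $[0,K\sigma(Q)^2]$ into $2^{2^k}$ equal intervals. For each interval that contains the squared norm of one of these functions, keep one such function. Let $\mathcal N_{k+1}$ collect the kept functions over all $E\in\mathcal A_k$. Then $|\mathcal N_{k+1}|\le2^{2^{k+1}}$, and

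$$
\operatorname{dist}_{L^2(Q)}(g_{h,\lambda},\mathcal N_{k+1})\le\sqrt{2K}\operatorname{diam}A_k(h)+\sqrt K\,\sigma(Q)\,2^{-2^{k-1}} .
$$

Multiplying by $2^{(k+1)/2}$, summing over $k$, and adding the term for $\mathcal N_0$ completes the proof. ∎

We use the following form of generic chaining (Dirksen, 2015, Theorem 3.2; see also Talagrand, 2014, Chapter 2). Let $(X_g)$ be a separable process with $X_0=0$ and

$$
\mathbb P\big(|X_g-X_{g'}|>u\,d(g,g')\big)\le2e^{-u^2/2}\quad\text{for all }u>0 .
$$

Then, for subsets $\mathcal N_k$ of the index set with $\mathcal N_0=\{0\}$ and $|\mathcal N_k|\le2^{2^k}$, and for $q\ge1$,

$$
\Big\|\sup_g|X_g|\Big\|_{L^q}\le C\Big(\sup_g\sum_{k\ge0}2^{k/2}d(g,\mathcal N_k)+\sqrt q\,\sup_gd(g,0)\Big). \tag{11}
$$

**Lemma A.4.** *Let $P_n$ be formed from the first half of the sample that defines $P_{2n}$. Then*

$$
\Big\|\max_{h\in\mathcal H}|\Gamma_*(P_n,h)-\Gamma_*(P_{2n},h)|\Big\|_{L^q}\le\frac C{\sqrt n}\,\big\|\gamma(P_{2n})+\sqrt q\,\sigma(P_{2n})\big\|_{L^q}.
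$$

*Proof.* Condition on the sample $z_1,\dots,z_{2n}$, and put $Q=P_{2n}$. By (9), $\sigma(Q)<\infty$ almost surely.

Let $\xi_1,\dots,\xi_n$ be independent uniform signs. Let $Q_\xi$ be the empirical distribution that uses $z_i$ when $\xi_i=1$ and $z_{n+i}$ when $\xi_i=-1$. Unconditionally, $(Q_\xi,Q)$ has the same law as $(P_n,P_{2n})$. Moreover,

$$
X_g:=\sqrt n\,(Q_\xi-Q)g=\frac1{2\sqrt n}\sum_{i=1}^n\xi_i\big(g(z_i)-g(z_{n+i})\big).
$$

By Hoeffding's inequality, this process satisfies the increment condition for the $L^2(Q)$ distance.

Apply Lemmas A.1 and A.2 with $A(\lambda)=Qg_{h,\lambda}$ and $B(\lambda)=Q_\xi g_{h,\lambda}$. This gives

$$
\max_h|\Gamma_*(Q_\xi,h)-\Gamma_*(Q,h)|\le\frac6{\sqrt n}\sum_{j\ge1}2^{-j}\sup_{g\in\mathcal G_{2^j}}|X_g| .
$$

By Lemma A.3 and (11), the $j$th supremum has conditional $L^q$ norm at most $C2^{j/2}(\gamma(Q)+\sqrt q\,\sigma(Q))$. The series $\sum_j2^{-j/2}$ converges, and taking the $L^q$ norm over the sample proves the lemma. ∎

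We can now finish the proof of (4). Let $P_n'$ be formed from the second half of the sample. By Jensen's inequality and two applications of Lemma A.4,

$$
\begin{aligned}
\Big\|\max_h|\Gamma_*(P_n,h)-\mathbb E\Gamma_*(P_n,h)|\Big\|_{L^q}
&\le\Big\|\max_h|\Gamma_*(P_n,h)-\Gamma_*(P_n',h)|\Big\|_{L^q}\\
&\le\frac C{\sqrt n}\,\big\|\gamma(P_{2n})+\sqrt q\,\sigma(P_{2n})\big\|_{L^q}.
\end{aligned} \tag{12}
$$

It remains to bound the bias for each fixed $h$. Take $\pi\in\Pi_*(P_*)$, and let $\pi_N$ be the empirical distribution of $N$ independent draws from $\pi$. Its first marginal is distributed as $P_N$. By (7) and the strong law of large numbers,

$$
\Gamma_*(P_N,h)\ge\frac{\int h\,d\pi_N}{\max\{1,\int c_*\,d\pi_N\}}\longrightarrow\int h\,d\pi\quad\text{almost surely.}
$$

Fatou's lemma and (9) now give $\mathbb E\Gamma_*(P_N,h)\to\Gamma_*(P_*,h)$.

We telescope along $N=2^kn$ and apply Lemma A.4 to the family $\{h\}$, for which $\gamma=0$. Using (9) again,

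$$
0\le\Gamma_*(P_*,h)-\mathbb E\Gamma_*(P_n,h)\le\sum_{k\ge0}\frac{C\,\mathbb E\|h\|_{P_{2^{k+1}n}}}{\sqrt{2^kn}}\le\frac{C\sigma(P_*)}{\sqrt n}.
$$

Together with (12), this proves (4). ∎

### A.2 Proofs of Corollary 3.2 and Proposition 3.3

*Proof of Corollary 3.2.* By (B2), any plan in $\Pi(Q)\cup\Pi_*(Q)$ has cost at most $\kappa\epsilon$ under both $c$ and $c_*$. Minkowski's inequality then gives $(\int h_\theta^2\,d\pi)^{1/2}\le s$. Hence $\sigma(Q)$, $\Gamma(Q,\theta)$ and $\Gamma_*(Q,\theta)$ are all at most $s$, for every $Q$.

The family $\{h_\theta\}$ has diameter at most $2s$ in the audit norm, and $\|h_\theta-h_{\theta'}\|_Q\le2\|\ell_\theta-\ell_{\theta'}\|_\infty$. By (2),

$$
\gamma(Q)\le C\int_0^s\sqrt{\log N_\infty(\mathcal L,r)}\,dr .
$$

Apply (4) with $q=\max\{1,\log(1/t)\}$. Markov's inequality gives $\mathbb P(G_n>e\|G_n\|_{L^q})\le e^{-q}\le t$, which proves the bound on $G_n$. Then (5) follows from (3). ∎

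*Proof of Proposition 3.3.* For every $\theta$,

$$
R_*(P_*,\hat\theta)\le R(P_n,\hat\theta)+\delta_n\le R(P_n,\theta)+\delta_n\le R_*(P_*,\theta)+2\delta_n .
$$

The first claim follows from (5). The second follows from (8) with $Q=P_n$, together with $G_n\le r_n$. ∎

### A.3 Proof of Proposition 4.1

Write $\rho=\rho(\alpha)$ and $s=\rho/\sqrt\alpha$. The mixing argument behind (7) gives $\omega(Kb)\le K\omega(b)$ for $K\ge1$. In particular, $\rho<\infty$.

*Upper bound.* Let $x=c(z,z')/\epsilon$ be finite. Then $h(z,z')\le\omega(\epsilon x)$, and the definition of $\rho$ gives

$$
\omega(\epsilon x)\le
\begin{cases}
s,& x\le1,\\
s\sqrt x,&1\le x\le1/\alpha,\\
\alpha x\,\omega(\epsilon/\alpha)\le\rho x,& x\ge1/\alpha .
\end{cases}
$$

The gain $\tilde h=\min\{h,s\sqrt{1+c/\epsilon}\}$ therefore satisfies $\tilde h\le h\le\tilde h+\rho c/\epsilon$ wherever $c$ is finite. Hence, for every $Q$,

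$$
|\Gamma_*(Q,h)-\Gamma_*(Q,\tilde h)|\le\rho,\qquad\|\tilde h\|_Q\le\sqrt2\,s .
$$

We proved (4) for arbitrary gains, so we may apply it to $\{\tilde h\}$ with $q=\log(1/t)$. By Markov's inequality, with probability at least $1-t$,

$$
|\Gamma(P_n)-\Gamma(P_*)|\le Cs\sqrt\alpha+2\rho=(C+2)\rho .
$$

*Lower bound.* We may assume that $\rho>0$. Choose $z$ and $w\in[\alpha,1]$ with $\sqrt{\alpha w}\,\varphi_z(\epsilon/w)\ge0.9\rho$. Consider the distributions

$$
P^u=\cos^2(u)\,\delta_{z_0}+\sin^2(u)\,\delta_z,\qquad 0\le u\le u_0:=\arcsin\sqrt w .
$$

We have $\Gamma(P^0)=0$. Spending the whole budget at $z$ shows that $\Gamma(P^{u_0})\ge w\varphi_z(\epsilon/w)$.

Since $u_0\le1.6\sqrt w$ and $w\ge\alpha$, we can cut $[0,u_0]$ into at most $4.2\sqrt{w/\alpha}$ intervals of length at most $\sqrt\alpha/2$. The endpoints $u,u'$ of one of these intervals satisfy

$$
|\Gamma(P^u)-\Gamma(P^{u'})|\ge\frac{\sqrt{\alpha w}\,\varphi_z(\epsilon/w)}{4.2}\ge\frac\rho5 .
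$$

The Hellinger affinity of $P^u$ and $P^{u'}$ is $\cos(u-u')$. By Le Cam's inequality $\int\min(dP,dP')\ge\frac12(\int\sqrt{dP\,dP'})^2$, the two error probabilities of any test based on $n$ draws sum to at least

$$
\tfrac12\cos^{2n}(u-u')\ge\tfrac12(1-\alpha/4)^n\ge\tfrac12e^{-n\alpha/3}=\tfrac12t^{1/3}>2t .
$$

Suppose an estimator had error below $\rho/10$ with probability at least $1-t$ under both distributions. It would give a test whose error probabilities sum to at most $2t$, a contradiction. ∎

### A.4 Proof of Proposition 4.2

We use two theorems of Talagrand (1987), as stated by Mendel & Naor (2013, Section 1.1.1). Their majorizing-measure definition of $\gamma_2$ agrees with ours up to universal constants.

- Every finite metric space $(T,d)$ has a subset $S$ with $\gamma_2(S,d)\ge\gamma_2(T,d)/C$ that carries an ultrametric $u$ with $d/C\le u\le d$.
- Every centered Gaussian process $(Y_\theta)_{\theta\in S}$ satisfies $\mathbb E\max_\theta Y_\theta\ge\gamma_2(S,d_Y)/C$, where $d_Y(\theta,\theta')^2=\operatorname{Var}(Y_\theta-Y_{\theta'})$.

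*A random Lipschitz function.* Take $S$ and $u$ as above, and let $u_{\min}$ and $u_{\max}$ be the smallest and largest positive values of $u$. For each integer $k$ with $u_{\min}/2\le2^k<u_{\max}$, the closed $u$-balls of radius $2^k$ partition $S$. Give each such ball $B$ an independent uniform sign $\xi_{k,B}$, and set

$$
V(\theta)=\tfrac14\sum_k2^k\,\xi_{k,B_k(\theta)},
$$

where $B_k(\theta)$ is the ball containing $\theta$. Distinct points $\theta,\theta'$ lie in different balls exactly when $2^k<u(\theta,\theta')$. The largest such $k$ has $2^k\ge u(\theta,\theta')/2$. Hence

$$
|V(\theta)-V(\theta')|\le u(\theta,\theta'),\qquad\operatorname{Var}\big(V(\theta)-V(\theta')\big)\ge u(\theta,\theta')^2/32. \tag{13}
$$

Subtract $V(\theta_0)$ for a fixed $\theta_0\in S$, and extend each realization to a $1$-Lipschitz function on $(T,d)$ by McShane's theorem. The resulting random function still satisfies (13) on $S$ and is bounded by $D_T$ in absolute value. Let $v_1,\dots,v_m$ be its possible values, and let $w_1^0,\dots,w_m^0>0$ be their probabilities.

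*The task.* For $j=1,\dots,m$, let $z_j=3j\sqrt\epsilon$ and $z_j'=(3j+1)\sqrt\epsilon$. These points form $\mathcal Z$. Define

$$
\ell_\theta(z_j)=0,\qquad\ell_\theta(z_j')=2D_T+v_j(\theta).
$$

Let $\mathcal P$ consist of all distributions $P^w=\sum_jw_j\delta_{z_j}$. Properties 1 and 2 are immediate.

We claim that

$$
R(P^w,\theta)=2D_T+\sum_jw_jv_j(\theta). \tag{14}
$$

Moving each $z_j$ to $z_j'$ costs $\epsilon$ and attains this value. Conversely, $|z_i'-z_j|\ge2\sqrt\epsilon$ for $i\ne j$, so every $z\in\mathcal Z$ satisfies

$$
\ell_\theta(z)\le D_T+v_j(\theta)+\frac{D_T}\epsilon|z-z_j|^2 .
$$

Integrating this against any plan in $\Pi(P^w)$ proves (14).

*The lower bound.* By (14), estimating the robust risks amounts to estimating a linear function of a multinomial parameter. Apply the local asymptotic minimax theorem (van der Vaart, 1998, Theorem 8.11) at the interior point $w^0$, with the bowl-shaped loss $\|\cdot\|_\infty$. It shows that the limit inferior in property 3 is at least $\mathbb E\max_{\theta\in T}|Y_\theta|$, where $Y$ is centered Gaussian with the covariance of the random function above. By (13) and Talagrand's two theorems,

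$$
\mathbb E\max_{\theta\in T}|Y_\theta|\ge\gamma_2(S,u)/C\ge\gamma_2(T,d)/C . \qquad ∎
$$
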